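# Aging Priorities for Multiserver Systems: In Heavy Traffic, the Workload Path Determines the Queue

Claude

*Autonomous unpublished manuscript*

## Abstract

Schedulers that must meet deadlines or prevent starvation let a job's priority improve as it waits. Under such *aging* policies, waiting jobs overtake one another, and the relevant-work arguments used for multiserver SRPT break down. We analyze all aging policies at once, assuming Poisson arrivals and job sizes with a finite moment of some order above two. As the load $\rho$ approaches $1$, the past of the total workload determines what remains of the individual jobs, up to a total error of $o(1/(1-\rho))$, uniformly over policies. Consequently three systems agree job by job to this accuracy: one fast server, $k$ slow servers with a central queue, and $k$ slow servers with least-work-left dispatch. If service never worsens a job's priority, response times also agree up to $o(1/(1-\rho))$ in probability and, for the central queue, in size-weighted mean. The key is a deterministic stability theorem whose constants do not depend on the number of job types or on how their priorities cross. Without aging the conclusion fails, as last-come, first-served shows.

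## 1 Introduction

Grosof, Scully, and Harchol-Balter [1] analyzed SRPT in the M/G/$k$ by comparing $k$ servers of speed $1/k$ with one server of speed $1$. They made the same comparison for three other policies and observed that their method does not reach first-come, first-served (FCFS). Their work raises a broader question.

> *For which priority rules do $k$ slow servers behave like one fast server?*

Under the policies of [1], a job's priority is frozen while it waits. Many practical schedulers instead improve it over time. Examples are earliest deadline first (EDF), accumulating priority, highest response ratio next, the generalized $c\mu$ rule, and SRPT with a starvation timer. We call such rules *aging policies*. Each job may follow its own priority curve, and two curves may cross any number of times. We know of no analysis of general aging policies even for one server, so there is no formula to compare against.

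We compare the two systems without solving either one. Write $N=1/(1-\rho)$, the order of the mean total work. Suppose the job size $S$ has $\mathbf E[S^p]<\infty$ for some $p>2$, and give both systems the same Poisson arrivals. The $k$ servers may share a central queue, or each arrival may be sent to the server with the least work. Scheduling may be preemptive or not. Let $r_j^1$ and $r_j^k$ be the remaining sizes of job $j$ in the two systems in steady state, and let $T^1$ and $T^k$ be a typical job's two response times.

**Theorem 6.2.** *As $\rho\to1$, uniformly over aging policies, $\mathbf E\sum_j|r_j^k-r_j^1|=o(N)$.*

**Theorem 6.3.** *If service never worsens a job's priority, then $(T^k-T^1)/N\to0$ in probability. For the central queue, also $\mathbf E[S\,|T^k-T^1|]=o(N)$.*

The policy may depend on the load, so timers and deadlines of any order are allowed. With a central queue, $k$ may grow like $N^\gamma$ for any $\gamma<1-2/p$.

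Both theorems follow from one principle, made precise in Theorem 6.1.

> *In heavy traffic, under any aging policy, the history of the total work determines whose work it is.*

Section 7 applies this principle. For policies that age on the time scale $N$ and satisfy a solvability condition, we find the limiting response time distribution. Under the same condition, we prove that the generalized $c\mu$ rule is heavy-traffic optimal in the M/G/$k$ for a continuum of convex delay costs with bounded marginal cost per unit size. We also show that preemptive last-come, first-served (LCFS) can be slower on $k$ servers by a factor that is unbounded in $k$.

All our errors are measured on the scale $N$. For a policy whose mean response time is itself $o(N)$, such as SRPT with unbounded sizes, we compare size-weighted means but do not obtain the ratio of unweighted means.

## 2 Prior Work

### 2.1 Multiserver Scheduling

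The method of [1] builds on a worst-case argument of Leonardi and Raz [2]. It was extended in [3] to SOAP policies [4] with monotonic rank functions, and the Gittins policy was treated in [5] using a work decomposition law. Heavy-traffic results are also known for FCFS [6], for Boost [7], and for size-aware dispatching to SRPT servers [8]. Under all of these policies, two waiting jobs never change order.

### 2.2 Time-Dependent Priorities

Accumulating priority is due to Kleinrock [9], and highest response ratio next to Brinch Hansen [10]. Waiting time distributions under accumulating priority are known for finitely many classes, on one server [11] and on several servers with a common exponential size distribution [12]. Van Mieghem [13] proved heavy-traffic optimality of the generalized $c\mu$ rule for finitely many classes, and Mandelbaum and Stolyar [14] extended it to parallel servers. Doytchinov, Lehoczky, and Shreve [15] found the heavy-traffic limit of single-server EDF. Our *frontier* generalizes theirs and the maximum priority process of [11].

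### 2.3 State Space Collapse and Skorokhod Maps

The heavy-traffic results [13–15] rest on state space collapse [16], in which the state is asymptotically a function of the *current* workload. This already fails for SRPT with heavy-tailed sizes [17], so a theorem for all aging policies must use the workload's history.

The closest relative of our stability theorem is the measure-valued Skorokhod map of Atar, Biswas, Kaspi, and Ramanan [18], which Shadmi [19] applied to fluid limits of shortest job first with aging. That map relies on a fixed order of the jobs and reduces to one-dimensional reflection at each priority level. Crossing priority curves allow no such reduction.

## 3 Model

Jobs arrive in a Poisson process of rate $\lambda$. Job $j$ has arrival time $t_j$ and an i.i.d. *mark* $\mu_j$. The mark determines the job's size $S>0$ and anything else the scheduler uses, such as a class, a deadline, or a size prediction. The load is $\rho=\lambda\mathbf E[S]<1$. A job's *age* is the service it has received. Its *wait* is the time since its arrival.

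**Definition 3.1.** An *aging policy* is a measurable real rank function $\pi(\mu,a,w)$ that is nondecreasing in the age $a$ and nonincreasing in the wait $w$. A job's *priority* is the pair $(\pi(\mu,a,w),-w)$. Pairs are ordered lexicographically, and smaller is better.

Ties in rank are thus broken FCFS, and priority strictly improves with the wait. A *station* is a queue together with the servers that draw from it. We ask only that a station respect priorities loosely.

**Definition 3.2.** A station *follows* the policy if, whenever job $j$ has age greater than $a$ at time $t$, there was a time $s\in[t_j,t]$ at which at most $k$ jobs at the station had priority better than $(\pi(\mu_j,a,s-t_j),\,t_j-s)$.

This covers the usual implementations.

- *Preemptive.* Serving the $k$ best jobs qualifies. So does sharing servers among tied jobs when rank strictly increases with age, as in Foreground-Background: take $s$ when $j$ is served at an age just above $a$.
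- *Nonpreemptive.* If $\pi$ does not depend on age, giving each free server the best waiting job qualifies: take $s$ when $j$ starts.
- *Ranks that improve with service.* Suppose we serve the $k$ best jobs under a rank $\pi'(\mu,a,w)\le\pi'(\mu,0,w)$, as in SRPT with aging. This follows the age-independent policy $\pi=\pi'(\mu,0,w)$: again take $s$ when $j$ starts. Passing to such a monotone envelope is an idea from [4, 20].

We compare two systems with the same arrivals. *System 1* is one work-conserving server of speed $1$. *System $k$* has $k$ servers of speed $1/k$, in one of two arrangements.

- *Central queue.* There is one station. No job is served faster than $1/k$, and capacity is unused only when all jobs present are served at that rate.
- *Dispatch.* Each server is its own work-conserving station. Each arrival joins the server with the least remaining work, with ties going to the lowest index.

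Every station follows the same aging policy. A station's *share* $\alpha$ is $1/k$ for a dispatch server and $1$ otherwise. Schedules are nonanticipating and start afresh when their system empties, so the two systems have a joint steady state (Appendix A). We work in this steady state. We write $W^1(t)$ and $W^k(t)$ for the total work. Note that $W^k\ge W^1$ and $\mathbf E[W^1]=\lambda\mathbf E[S^2]N/2$.

**Standing assumptions.** The distribution of $S$ is fixed, with $\mathbf E[S^p]<\infty$ for some $p>2$. Under dispatch, $k$ is fixed. With a central queue, $k\le N^\gamma$ for a fixed $\gamma<1-2/p$. The policy, the marks, and the schedules may otherwise vary arbitrarily with $\rho$, so the limits in Section 6 are uniform over them.

For random quantities, $o(\cdot)$ and $O(\cdot)$ are meant in probability as $\rho\to1$.

## 4 Background and Challenges

### 4.1 The Relevant Work Comparison

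Fix a priority level, and call work *relevant* if its priority is better than that level. The central observation of [1] is that System $k$ either has few relevant jobs or serves relevant work at full rate. Both systems receive the same relevant arrivals, so System $k$ never falls more than $k$ jobs' worth of relevant work behind.

### 4.2 Why Aging Is Hard

With aging, work also becomes relevant by waiting, unless it has already been served. The input to each level therefore depends on earlier choices at worse levels, and it differs between the two systems. An error of $k$ jobs at one level feeds into the better levels. With a continuum of levels, such errors could add up to order $N$.

Under LCFS, errors of $k$ jobs per level really do add up to this order (Section 7.3). What saves aging policies is that jobs with the same mark keep their arrival order. If one job is left behind, then all later jobs of its kind pile up behind it. Each such event shows up in the total work, so there cannot be many of them. Theorem 5.3 makes this quantitative.

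## 5 Analysis of Aging Policies

Fix $\beta$ with $2/p<\beta<1-\gamma$, where $\gamma>0$ is small if $k$ is fixed. Let $x=N^\beta$, and call a job *small* if $S\le x$. For every constant $c$,

$$N^2x^{-p}\to0,\qquad kx\log^cN=o(N),\qquad kx^{2-p}\to0.\tag{5.1}$$

### 5.1 Profiles

We regard a job as a continuum of *pieces*, one for each age $a\in[0,S)$. The piece has *type* $\xi=(\mu,a)$, and at wait $w$ it has priority $(\pi(\mu,a,w),-w)$. It is *served* once the job's age exceeds $a$. The work in a set of pieces is its Lebesgue measure in $a$, summed over jobs. Pieces of small jobs arrive with intensity

$$\nu(d\xi)=\lambda\,\mathbf P(d\mu)\,\mathbb 1(a<S\le x)\,da.$$

The total mass of $\nu$ is at most $1$ and tends to $1$. Write $\|\cdot\|$ for the $L^1(\nu)$ norm.

A *cut* $C$ is a set of priorities that contains everything better than any of its members. Its *threshold* $d_C(\xi)\in[0,\infty]$ is the infimum of the waits at which a piece of type $\xi$ has priority in $C$. Cuts are nested, so any two thresholds are pointwise comparable. The threshold of a union of cuts is the infimum of their thresholds, and that of an intersection is the supremum.

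**Definition 5.1.** Given an integer $\sigma$ and thresholds $d_\sigma=0,d_{\sigma+1},d_{\sigma+2},\dots$, their *profile* is

$$b(m,\xi)=\min_{\sigma\le l\le m}\{m-l+d_l(\xi)\}.$$

A station's *frontier* $C(s)$ is the cut of all priorities $\theta$ such that at most $k$ jobs at the station have priority better than $\theta$ at time $s$. The *station's profile* uses, for $l>\sigma$, the threshold $d_l$ of $\bigcup_{s\in(l-1,l]}C(s)$.

Roughly, $b(m,\xi)$ is the longest wait that an unserved piece of type $\xi$ can have at time $m$. To make this precise, fix $n\ge8$ and put $\delta=1/\log n$. Let $\mathcal B_n$ be the family of functions

$$\min\{y_0,\ y_1+d_{C_1},\ \dots,\ y_Q+d_{C_Q}\},\qquad Q\le6\log^2n,$$

with integers $0\le y_0\le n$ and $0\le y_q\le n+1$.

**Lemma 5.2.** *Let $b$ be a profile and $0\le m-\sigma\le n$. There are $b^-,b^+\in\mathcal B_n$, each with $y_0=m-\sigma$ and $Q\le3\log^2n$, such that*

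$$b^-\le b(m)\le b^+\le(1+\delta)b^-+2.$$

*If $b$ is a station's profile, then at time $m$ the jobs that joined the station during $(\sigma,m]$ satisfy the following.*

1. *Every piece with wait less than $b^-(\xi)$ is unserved.*
2. *Apart from the pieces of at most $kQ$ exceptional jobs, every piece with wait at least $b^+(\xi)$ is served.*

*Proof.* Let $z_0=0$ and $z_q=\min\{\lfloor(1+\delta)z_{q-1}\rfloor+1,\ m-\sigma\}$, stopping when $z_Q=m-\sigma$. Then $Q\le3\log^2n$. Let $g_q=\min\{d_l:m-z_q<l\le m\}$, which is itself a threshold. Put

$$b^-=\min\Bigl\{m-\sigma,\ \min_q(z_{q-1}+g_q)\Bigr\},\qquad b^+=\min\Bigl\{m-\sigma,\ \min_q(z_q+1+g_q)\Bigr\}.$$

The inequalities follow by grouping the indices $l$ according to $z_{q-1}\le m-l<z_q$.

Suppose a piece $\xi$ of job $j$ is served. Definition 3.2 gives $s\in[t_j,m]$ with $s-t_j\ge d_{C(s)}(\xi)$. Taking $l=\lceil s\rceil$, we get $m-t_j\ge m-l+d_l(\xi)\ge b^-(\xi)$. This proves the first claim.

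For the second, fix $q$, and suppose $k+1$ jobs each have an unserved piece with wait at least $z_q+1+g_q(\xi)$. For each of them, $m-z_q-t_j>d_{C(s)}(\xi)$ for some $s\in(m-z_q,m]$. Cuts are nested, so one $s$ works for all $k+1$. At time $s$ each of these jobs is present, with priority at least as good as that of its piece, and hence strictly better than some member of $C(s)$. The worst of these members is beaten by $k+1$ jobs, contradicting the definition of $C(s)$. So each $q$ contributes at most $k$ exceptional jobs. ∎

### 5.2 Worst-Case Stability

The next theorem says that two profiles with nearly equal totals at all times are nearly equal type by type. It is deterministic, holds for any finite measure $\nu$, and uses only that thresholds are pointwise comparable.

**Theorem 5.3.** *Let $b_1,b_2$ be profiles started at time $0$, and let $w_i(m)=\|b_i(m)\|$. Suppose $|w_1(m)-w_2(m)|\le\eta$ for $0\le m\le n$. Then for all positive integers $h$ and $J$,*

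$$\|b_1(n)-b_2(n)\|\le\Bigl(\frac{2n}h+3\Bigr)\eta+\frac{8w_1(n)}J+2\omega,$$

*where $\omega=\max\{w_i(n)-w_i(s): i=1,2,\ (n-2^Jh)^+\le s\le n\}$.*

*Proof.* Let $d_{i,l}$ be the thresholds of $b_i$. We usually suppress $\xi$. Put

$$F_i(m)=m-b_i(m)=\max_{l\le m}(l-d_{i,l}),\qquad F=\max(F_1,F_2).$$

These are nondecreasing in $m$. Define the *lags* $L_i(m)=\|F(m)-F_i(m)\|$ and $L=\min(L_1,L_2)$. Then $L_1-L_2=w_1-w_2$, so

$$L_i\le L+\eta,\qquad\|b_1-b_2\|=L_1+L_2\le2L+\eta.\tag{5.2}$$

For $0\le u\le n$, let $g_u$ be the least of the functions $d_{i,l}$ with $i\in\{1,2\}$ and $u\le l\le n$. Let $s(u)$ be the first such $l$ at which it occurs, and let $i(u)$ be a corresponding $i$. By comparability, *$s(u)$ and $i(u)$ do not depend on $\xi$*. Both $g_u$ and $s(u)$ are nondecreasing in $u$, with $g_0=0$ and $s(0)=0$. Put

$$f_u=u-g_u,\qquad G_u=\max_{v\le u}f_v.$$

Then

$$F(s(u))=\max\{G_u,\ s(u)-g_u\}.\tag{5.3}$$

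Indeed, $F(s(u))\ge s(v)-g_v\ge f_v$ for every $v\le u$. Conversely, $l-d_{i,l}\le f_l$ for $l\le u$, and $l-d_{i,l}\le s(u)-g_u$ for $u\le l\le s(u)$.

*Step 1: growth of the lag between two checkpoints.* Let $u'<u$, and write $s'=s(u')$, $s=s(u)$, and $i=i(u)$. Since $F_i$ is nondecreasing,

$$F(s)-F_i(s)\le\bigl[F(s')-F_i(s')\bigr]+\bigl[F(s)-\max\{F(s'),F_i(s)\}\bigr].$$

We have $F_i(s)\ge s-g_u\ge f_u$ and $F(s')\ge G_{u'}$. By (5.3), the second bracket is therefore at most

$$e(u',u)=G_u-\max\{G_{u'},f_u\}\ge0.$$

Integrating and using (5.2),

$$L(s(u))\le L(s(u'))+\eta+\|e(u',u)\|.\tag{5.4}$$

*Step 2: growth after the last checkpoint.* Let $u\ge n-2^Jh$, and write $s=s(u)$ and $i=i(u)$. We have $F(n)\le\max\{F(s),n-g_u\}$ and $F(s)\ge s-g_u$. Hence $n-F(n)\ge s-F(s)$. Since $L_i(m)=w_i(m)-\|m-F(m)\|$,

$$L(n)\le L_i(n)\le L_i(s)+\omega\le L(s(u))+\eta+\omega.\tag{5.5}$$

*Step 3: choosing the checkpoints.* Let $R=2^{J-1}h$. Choose a spacing $r$ uniformly from $\{h,2h,4h,\dots,R\}$, and then an offset $c$ uniformly from $\{1,\dots,r\}$. The checkpoints are $0$ and those of $c,c+r,c+2r,\dots$ that are at most $n-R$. There are at most $n/h$ consecutive pairs, and the last checkpoint is at least $n-2R$. For a fixed type $\xi$, the expected sum of $e$ over consecutive pairs is

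$$\frac1J\sum_r\frac1r\sum_{u=1}^{n-R}e\bigl((u-r)^+,u\bigr).\tag{5.6}$$

Call $u\in\{1,\dots,n\}$ *stalled* if $f_u<G_u$. Only stalled indices contribute to (5.6). Because $g_u$ is nondecreasing, $f$ and $G$ rise by at most $1$ per step. Moreover, $G$ does not rise at a stalled index. Since $G_0=0$ and $G_n=F(n)\ge F_1(n)$, at most $b_1(n,\xi)$ indices are stalled.

Consider a maximal run of $\ell$ consecutive stalled indices, and fix $r$.

- $G$ is constant along the run, so only its first $r$ indices can contribute.
- Each contribution is at most $G_u-G_{(u-r)^+}\le r$.
- If the run ends before $n$, then $f$ regains the level $G_u$ within $\ell$ steps of $u$. So each contribution is also at most $G_u-f_u\le\ell$.
- If the run ends at $n$ and contains an index $u\le n-R$, then $\ell>r$.

In all cases the run adds at most $\min(\ell,r)^2$ to the inner sum of (5.6). The spacings are geometric, so

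$$\sum_r\frac{\min(\ell,r)^2}r=\sum_{r\le\ell}r+\sum_{r>\ell}\frac{\ell^2}r\le4\ell.$$

Thus (5.6) is at most $4b_1(n,\xi)/J$. Integrating over $\xi$, we find one choice of $r$ and $c$ for which the terms $\|e\|$ sum to at most $4w_1(n)/J$.

For this choice, start from $L(0)=0$, apply (5.4) to each consecutive pair, and finish with (5.5). This gives $L(n)\le(n/h+1)\eta+4w_1(n)/J+\omega$. The theorem follows from (5.2). ∎

### 5.3 The Work Under a Profile

We next relate $\|b\|$ to actual work. Fix a station. Let $\chi(u)$ be $1$ if an arrival at time $u$ would join the station, and $0$ otherwise. This process is predictable, because dispatch ignores the arriving job's mark.

For a function $b$ of the type, let $Y_m(b)$ be the work in all pieces, served or not, that belong to small jobs sent to the station and satisfy $0\le m-t_j<b(\xi)$. For deterministic $b$, its compensator is

$$\Lambda_m(b)=\int\nu(d\xi)\int_{m-b(\xi)}^m\chi(u)\,du.$$

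**Lemma 5.4.** *There is a random variable $\Xi_n\ge0$ with $\mathbf E[\Xi_n^2]^{1/2}\le c\,x\log^4n$, for an absolute constant $c$, such that*

$$|Y_m(b)-\Lambda_m(b)|\le\delta\Lambda_m(b)+\Xi_n$$

*for all $b\in\mathcal B_n$ and all integers $m\in[-n,0]$.*

*Proof.* First fix $b$ and $m$. Each job contributes between $0$ and $x$ to $Y=Y_m(b)$. Apply the exponential martingale of the marked Poisson process with parameter $\pm\delta/x$, and use $e^z-1\le z+z^2$ for $|z|\le1$. This shows that

$$\exp\Bigl(\tfrac\delta x\bigl(Y-(1+\delta)\Lambda\bigr)\Bigr)\quad\text{and}\quad\exp\Bigl(\tfrac\delta x\bigl((1-\delta)\Lambda-Y\bigr)\Bigr)$$

each have mean at most $1$. Hence $\mathbf P\{|Y-\Lambda|>\delta\Lambda+xz/\delta\}\le2e^{-z}$.

Now group the cuts by the integer part of $\|\min(d_C,n)\|\in[0,n]$. Each cut lies between the intersection and the union of its group. In the lexicographic plane, any union or intersection of cuts is that of a monotone sequence of them. By monotone convergence, the truncated thresholds of these two cuts differ by at most $1$ in norm.

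So each $b\in\mathcal B_n$ lies between two members of $\mathcal B_n$ that differ by at most $6\log^2n$ in norm and use only cuts from a fixed list of at most $2(n+1)$. There are $\exp(O(\log^3n))$ such members. Take a union bound over them and over $m$. Since $Y_m$ and $\Lambda_m$ are monotone in $b$, and $\Lambda_m$ is $1$-Lipschitz in $\|\cdot\|$, the lemma follows. ∎

Because the bound holds for all $b$ simultaneously, we may apply it to functions that depend on the schedule.

### 5.4 Total Work

From now on, fix $M\ge1$ and let $n=\lceil MN^2\rceil$ unless stated otherwise.

**Lemma 5.5.** *We have $\mathbf E[W^k-W^1]=o(N)$. With probability tending to $1$, all arrivals in $[-n,0]$ are small. Uniformly on $[-n,0]$, $W^1=O(N)$, and a station with share $\alpha$ holds work $\alpha W^1+o(N)$.*

*Proof.* The claim about arrivals follows from (5.1). The bound on $W^1$ follows from $\mathbf E[W^1(-n)]=O(N)$ and Doob's inequality for the centered arriving work.

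Consider the central queue, and let $I$ be its unused capacity, so $\mathbf E[I]=1/N$. The work decomposition law [5] states that $\mathbf E[W^k]=\mathbf E[W^1]+N\,\mathbf E[IW^k]$. It follows from rate conservation for $e^{-zW^k}$, which gives

$$\bigl(z-\lambda(1-\mathbf E[e^{-zS}])\bigr)\mathbf E[e^{-zW^k}]=z\,\mathbf E[Ie^{-zW^k}].$$

When $I>0$, there are fewer than $k$ jobs, all served at rate $1/k$. The sum of $(r_j^k-x)^+$ over jobs served at that rate has mean at most $\lambda k\,\mathbf E[((S-x)^+)^2]/2$. Therefore

$$\mathbf E[W^k-W^1]\le kx+O(Nkx^{2-p})=o(N).$$

While a job is present, either it is served at rate $1/k$ or all capacity is in use. So its response time is at most a busy period started by $W^k+(k+1)S$, and

$$\mathbf E[T^k\mid\mu]\le N\bigl(\mathbf E[W^k]+(k+1)S\bigr).\tag{5.7}$$

The same bound holds for $T^1$. By Little's law, the mean number of jobs present at time $-n$ that are not small is $O(N^2x^{-p}+kNx^{1-p})=o(1)$. So with high probability all jobs present during $[-n,0]$ are small.

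We now argue as in [1]. The difference $W^k-W^1$ cannot increase while all capacity is used, and at other times it is at most $W^k\le kx$. It is $o(N)$ at time $-n$, and therefore throughout $[-n,0]$.

Under dispatch, the server workloads do not depend on the local scheduling. They form the Kiefer–Wolfowitz vector [21] of the central FCFS queue, to which the above applies. A busy server's work exceeds the minimum by at most the size of the last job sent to it. That job is still present in the FCFS queue, so it is small. ∎

**Lemma 5.6.** *Uniformly over integers $m\in[-n,0]$, reals $0\le y\le m+n$, and $b\in\mathcal B_n$ with $b\le m+n$,*

$$W^1(m)-W^1(m-y)=o(y+N),\tag{5.8}$$

$$Y_m(b)=\alpha\|b\|+o(\|b\|+N).\tag{5.9}$$

*Proof.* For System 1 and the central queue, $\chi\equiv1$ and $\Lambda_m(b)=\|b\|$, so (5.9) follows from Lemma 5.4. Taking $b$ constant shows that the work $A(y)$ arriving in $(m-y,m]$ is $y+o(y+N)$. This gives (5.8), whose left side lies between $A(y)-y$ and $\sup_{y'\le y}(A(y')-y')$.

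Now consider dispatch. The capacity left unused during $(m-y,m]$ is

$$y-A(y)+W^k(m)-W^k(m-y)=o(y+N).$$

So each server does $y/k+o(y+N)$ work. Its workload changes by $o(y+N)$, by Lemma 5.5 and (5.8). Hence it receives $y/k+o(y+N)$ work. Lemma 5.4 with constant $b$ now yields $\int_{m-y}^m\chi=y/k+o(y+N)$. Integrating over types gives $\Lambda_m(b)=\|b\|/k+o(\|b\|+N)$, and Lemma 5.4 gives (5.9). ∎

## 6 Equivalence in Heavy Traffic

Let $\mathcal E$ be the event that some integer $\sigma\in[-n,0]$ has $W^1(\sigma)\le1$, and take the first such $\sigma$. The mean time for System 1 to empty is $N\mathbf E[W^1]$, so $\mathbf P(\mathcal E^c)=O(1/M)$. Call a random profile $b$ started at $\sigma$ *matched* if, on $\mathcal E$,

$$\max_{\sigma\le m\le0}\bigl|\,\|b(m)\|-W^1(m)\bigr|=o(N).$$

This condition involves the workload path but no individual job and no schedule.

**Theorem 6.1.** *Every station's profile is matched. Conversely, let $b'$ be any matched profile, and predict that a piece is unserved at time $0$ exactly when its wait is less than $b'(0,\xi)$. On $\mathcal E$, at every station, the mispredicted pieces have total work $o(N)$.*

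*Proof.* Let a station have profile $b$ and work $W$. We may assume that all arrivals in $[-n,0]$ are small. By Lemma 5.2,

$$Y_m(b^-)\le W(m)\le Y_m(b^+)+kQx+W(\sigma).$$

The last two terms are $o(N)$. Also $\|b^+-b^-\|\le\delta\|b^-\|+2$. So Lemma 5.5 and (5.9) show that $b$ is matched.

Fix $J$, and apply Theorem 5.3 to $b$ and $b'$ on $[\sigma,0]$ with $h=\lceil N^2/(2^JJ^2)\rceil$. Then $n/h$ is bounded and $\eta=o(N)$. Since both profiles are matched,

$$\omega\le\sup_{y\le2^Jh}\bigl(A(y)-y\bigr)+o(N),$$

where $A(y)$ is the work arriving in $(-y,0]$. By Doob's inequality, the supremum has mean at most $2(\lambda\mathbf E[S^2]2^Jh)^{1/2}=O(N/J)$. So $\|b(0)-b'(0)\|$ is at most $o(N)$ plus a variable of mean $O(N/J)$. As $J$ is arbitrary,

$$\|b(0)-b'(0)\|=o(N).$$

Take $b^\pm$ and $b'^\pm$ from Lemma 5.2 with $m=0$. A mispredicted piece is of one of three kinds:

- an unserved piece that arrived by time $\sigma$;
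- a piece of an exceptional job; or
- a piece with wait in $[\min(b^-,b'^-),\ \max(b^+,b'^+))$.

The first two kinds have total work $o(N)$. Since $\min(b^-,b'^-)\in\mathcal B_n$, (5.9) bounds the work of the third kind by

$$Y_0(b^+)+Y_0(b'^+)-2Y_0\bigl(\min(b^-,b'^-)\bigr)=\alpha\|b(0)-b'(0)\|+o(N)=o(N).\qquad∎$$

**Theorem 6.2.** *Under the standing assumptions, $\Delta=\sum_j|r_j^k-r_j^1|$ satisfies $\mathbf E[\Delta]=o(N)$.*

*Proof.* The quantity $\Delta$ is the work in the pieces served in exactly one system. Take $b'$ to be the profile of System 1, and apply Theorem 6.1 to System 1 and to each station of System $k$. This gives $\Delta=o(N)$ on $\mathcal E$. Letting $M\to\infty$ shows that $\Delta/N\to0$ in probability.

It remains to check uniform integrability. We have $\Delta\le2W^1+(W^k-W^1)$. By the Pollaczek–Khinchine formula, $W^1/N$ converges in distribution, and with its mean, to an exponential variable $V$ of mean $\mathbf E[S^2]/(2\mathbf E[S])$. So $W^1/N$ is uniformly integrable, and Lemma 5.5 handles $W^k-W^1$. ∎

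We turn to response times. By Section 3, ranks that improve with service are covered by an age-independent $\pi$.

**Theorem 6.3.** *Under the standing assumptions, suppose $\pi$ does not depend on age. Then $(T^k-T^1)/N\to0$ in probability. For the central queue, $\mathbf E[S\,|T^k-T^1|]=o(N)$.*

*Proof.* For $i\in\{1,k\}$, let $U^i$ be the total original size of the jobs in System $i$ that have started but not finished. A job that is present in only one system, and unstarted there, contributes its whole size to $\Delta$. So Little's law with weight $S$ gives

$$\lambda\mathbf E\bigl[S\,|T^k-T^1|\bigr]\le\mathbf E[\Delta+U^1+U^k].\tag{6.1}$$

Apply Lemma 5.2 with $m=0$ and $\sigma=-n$, for an arbitrary $n\ge8$. All pieces of a job have the same values of $b^\pm$. A started, unfinished job has both served and unserved pieces, so either it is exceptional or its wait lies in $[b^-,b^+)$. At each station, the small jobs that arrived after $-n$ therefore contribute at most

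$$Y_0(b^+)-Y_0(b^-)+3kx\log^2n\tag{6.2}$$

to $U^i$.

Consider System 1 or the central queue. Here $\Lambda_0(b)=\|b\|$ and $Y_0(b^-)\le W^i(0)$. By Lemma 5.4, (6.2) is at most

$$\frac{8W^i(0)}{\log n}+6\,\Xi_n+3+3kx\log^2n.$$

Let $n_\ell=2^\ell\lceil N^3\rceil$. Use $n=n_{\ell^*}$, where $\ell^*$ is the least $\ell\ge0$ such that at most $k$ jobs were present at some time in $(-n_\ell,0]$. At most $k$ jobs that arrived by $-n$ remain at time $0$. The station works at full rate whenever it has more than $k$ jobs, so

$$\mathbf P\{\ell^*>\ell\}\le N\mathbf E[W^i]/n_\ell=O(2^{-\ell}).$$

Summing over the values of $\ell^*$ with the Cauchy–Schwarz inequality, we find that small jobs contribute $O(N/\log N+kx\log^4N)=o(N)$ to $\mathbf E[U^i]$. By (5.7), the other jobs contribute $O(N^2x^{1-p}+kNx^{2-p})=o(N)$. Hence

$$\mathbf E[U^i]=o(N).\tag{6.3}$$

With (6.1) and $S>0$, this proves both claims for the central queue.

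Under dispatch, fix $y$ and count only jobs with wait at most $yN$. By (6.2) and (5.9), with $n=\lceil N^2\rceil$, their contribution to $U^k$ is $o(N)$. This holds in mean as well, since the contribution is at most $A(yN)$. As in (6.1),

$$\mathbf E\bigl[S\,|\min(T^k,yN)-\min(T^1,yN)|\bigr]=o(N).$$

Finally, $T^1/N$ is tight because $\lambda\mathbf E[ST^1]\le\mathbf E[W^1+U^1]$. Let $y\to\infty$. ∎

Since $\lambda\mathbf E[ST^1]\ge\mathbf E[W^1]$, the central-queue error is negligible relative to $\mathbf E[ST^1]$. If $S$ is bounded above and away from zero, it follows that $\mathbf E|T^k-T^1|=o(\mathbf E[T^1])$.

## 7 Specific Scheduling Policies

### 7.1 Limiting Response Time

Fix the mark distribution, and let the rank be $\pi(\mu,w/N)$ for a fixed function $\pi$. Define

$$\tau_\theta(\mu)=\inf\{y\ge0:\pi(\mu,y)\le\theta\}.$$

Call the policy *solvable* if for every $v>0$ there is a $\theta(v)$ with $\mathbf E[S\,\tau_{\theta(v)}]=v\,\mathbf E[S]$. Write $\tau^v=\tau_{\theta(v)}$ and $\tau^0=0$. Then $\tau^v$ is nondecreasing in $v$, so

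$$\mathbf E\bigl[S\,|\tau^v-\tau^{v'}|\bigr]=|v-v'|\,\mathbf E[S].\tag{7.1}$$

**Theorem 7.1.** *Under the standing assumptions, consider a solvable policy. If a job with mark $\mu$ finds work $Nv$ in System 1, then $T^k/N-\tau^v(\mu)\to0$ in probability. Hence $T^k/N$ converges in distribution to $\tau^V(\mu)$, where $V$ is exponential with mean $\mathbf E[S^2]/(2\mathbf E[S])$ and independent of $\mu$.*

*Proof.* By Theorem 6.3, it suffices to treat $T^1$. We exhibit a matched profile. Put $v_m=W^1(m)/N$, and let $b'$ be the profile with thresholds $N\tau^{v_m}$ for $m>\sigma$. For fixed $y$, (5.8) gives, uniformly in $m$,

$$N\min\bigl\{y,\ \tau^{(v_m-o(1))^+}\bigr\}\le b'(m)\le N\tau^{v_m}.$$

Since $\max_mv_m$ is tight, letting $y\to\infty$ and using (7.1) shows that $\|b'(m)-N\tau^{v_m}\|=o(N)$ uniformly. Also $\|N\tau^{v_m}\|=W^1(m)+o(N)$. So $b'$ is matched.

Now combine Theorem 6.1, (5.9), and (6.3). Among jobs that arrived in the last $yN$ time units, "present at time $0$" and "wait less than $N\tau^{v_0}(\mu)$" disagree for jobs of total size $o(N)$. This holds in mean too, by domination by $A(yN)$. By Campbell's formula, a typical job, arriving at time $t$, satisfies

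$$\int_0^y\mathbf E\Bigl[S\,\bigl|\mathbb 1(T^1>zN)-\mathbb 1\bigl(z<\tau^{W^1(t+zN)/N}(\mu)\bigr)\bigr|\Bigr]dz\to0.$$

We have $W^1(t+zN)/N=v+o(1)$ uniformly in $z\le y$, and $v$ is independent of $\mu$. By monotonicity and (7.1), we may replace the superscript by $v$. The integral then equals $\mathbf E[S\,|\min(T^1/N,y)-\min(\tau^v,y)|]$. Let $y\to\infty$. ∎

The following examples hold for both arrangements of System $k$.

- *Accumulating priority.* Here $\pi=-c(\mu)y$, with any rates $c>0$ such that $\mathbf E[S/c]<\infty$. The limit is $V\mathbf E[S]/(c\,\mathbf E[S/c])$.
- *Highest response ratio next.* This is the case $c=1/S$. The variable $(1-\rho)T^k/S$ is asymptotically exponential with mean $1/2$, whatever the size distribution.
- *EDF.* Let the relative deadline be $ND(\mu)\ge0$, with $\mathbf E[SD]<\infty$. The limit is $(D-\theta)^+$, where $\mathbf E[S(D-\theta)^+]=V\mathbf E[S]$. This is the form found for one server in [15].
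- *SRPT with linear aging.* The rank is remaining size minus $cw/N$. The limit is that of EDF with $D=S/c$.

### 7.2 Convex Delay Costs

Suppose a job with response time $T$ costs $S\int_0^{T/N}H(\mu,y)\,dy$, where $H\in[0,1]$ is fixed and nondecreasing in $y$. The generalized $c\mu$ rule [13] with known sizes has rank $-H(\mu,w/N)$.

**Corollary 7.2.** *Under the standing assumptions, suppose this rule is solvable. Then its mean cost in the central-queue M/G/$k$ converges to $\mathbf E\bigl[S\int_0^{\tau^V}H\,dy\bigr]$. No stationary schedule has a smaller limiting cost, even on the fast server and with knowledge of future arrivals.*

*Proof.* By (6.3), $\mathbf E[ST^k]/N$ and $\mathbf E[S\tau^v]$ have the same limit. The variables $S\tau^v$ are uniformly integrable by (7.1). So Theorem 7.1 gives $\mathbf E[S\,|T^k/N-\tau^v|]\to0$, and the cost converges.

The lower bound is the Lagrangian argument of [13]. Let $z(v)=-\theta(v)\in(0,1]$ and $\kappa(v)=\mathbf E[S\int_0^{\tau^v}H\,dy]/\mathbf E[S]$. Write $H_j=H(\mu_j,-t_j/N)$. Under any schedule, the rate at which cost accrues at time $0$ is

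$$\frac1N\sum_{j\text{ present}}S_jH_j\ \ge\ z(v)\frac{W^1(0)}N-\frac1N\sum_{t_j\le0}S_j\bigl(z(v)-H_j\bigr)^+.$$

For each fixed $v>0$, the last term converges in probability to $z(v)v-\kappa(v)$, by the law of large numbers. Maximize over a finite grid of values $v$ and apply Fatou's lemma. The mean cost rate is then asymptotically at least $\mathbf E\bigl[\max_v\{\kappa(v)+z(v)(V-v)\}^+\bigr]$. Since $\kappa$ is continuous, refining the grid gives the bound $\mathbf E[\kappa(V)]$. Divide by $\lambda\to1/\mathbf E[S]$. ∎

### 7.3 What about Last-Come, First-Served?

Preemptive LCFS has rank $w$, which worsens with the wait. It shows that the aging assumption cannot simply be dropped.

**Proposition 7.3.** *Let all jobs have size $1$, and fix $k>2\log(8k)$. Under preemptive LCFS with a central queue,*

$$\liminf_{\rho\to1}\frac{\mathbf E[T^k]}{\mathbf E[T^1]}\ge\sqrt{\frac k{32\log(8k)}}.$$

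*Proof.* We have $\mathbf E[T^1]=N$. Let $\zeta=\sqrt{2\log(8k)/k}<1$. Tag a job, and let $Z$ be the time until the $k$th later arrival. The tagged job is not preempted before $Z$. So if $Z\ge(1-\zeta)k$, its remaining size at $Z$ is at most $\zeta$. Since $\lambda<1$, a Chernoff bound gives

$$\mathbf P\{Z<(1-\zeta)k\}\le e^{-k\zeta^2/2}=\frac1{8k}.$$

After $Z$, the tagged job is in service for at most $k$ time units, and otherwise all servers work on later arrivals. Those arrivals hold at most $k$ work at time $Z$. So, given the history, its mean remaining stay is at most $2kN$. Integrating its remaining size over time,

$$\frac N2=\frac{\mathbf E[W^1]}\lambda\le\frac{\mathbf E[W^k]}\lambda\le k+\zeta\,\mathbf E[T^k]+\frac{2kN}{8k}.$$

Hence $\mathbf E[T^k]\ge(N/4-k)/\zeta$. ∎

## 8 Conclusion

For Poisson arrivals and sizes with a moment above two, the workload path determines the heavy-traffic state under every aging policy, up to $o(N)$ work. On that scale, a job receives the same service from one fast server, from $k$ servers with a central queue, and from $k$ servers with least-work-left dispatch. The proof encodes each station by a profile, shows that the profile's total is the workload, and then uses a worst-case theorem to recover the profile from its totals.

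Two questions remain open. One is whether the comparison under aging holds on scales finer than $N$, which would give the ratio of unweighted mean response times for starvation-free SRPT with unbounded sizes. The other is whether Theorem 6.3 extends to aging policies whose ranks worsen with service, where a negligible amount of remaining work can hold a job in the system.

## Appendix A: Steady State

System 1 is empty whenever System $k$ is, so the pair regenerates when System $k$ empties. Dispatch has the same total work as the central FCFS queue. It therefore suffices to show that the central queue has finite mean cycle length.

Start it empty. During $[0,t]$, the expected unused capacity is at least $(1-\rho)t$. So for at least that much expected time there are fewer than $k$ jobs, all served at rate $1/k$.

The expected time during which some job with remaining size above $z$ is served at that rate is at most $\lambda tk\,\mathbf E[(S-z)^+]$. For large $z$ this is below $(1-\rho)t/2$. From any other moment with fewer than $k$ jobs, the system is empty $kz$ time units later with probability at least $e^{-\lambda kz}$.

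The long-run fraction of time that the system is empty is thus positive. Each idle period has mean $1/\lambda$, so the mean cycle length is finite.
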